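# A nonmonotone trust-region path method with superlinear convergence for degenerate analytic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a deterministic method that converges to a stationary point with R-order greater than one for every real analytic function with bounded level sets. Nothing is assumed about the rank of the Hessian or the Łojasiewicz exponent, and the stationary points need not be isolated. After finitely many preliminary steps, each iteration evaluates the function, gradient and Hessian at one point and solves one linear system. The order depends on the function, and we prove that it must: no deterministic method using derivatives up to a fixed order has an order of convergence bounded away from one on this class, even in two variables. For functions of $n\ge2$ variables that are, in analytic coordinates, a sum of $n-1$ squares and one even power $d$, the best order per evaluation with Hessians is $1+\Theta(\log\log d/\log d)$. All results are asymptotic and assume exact arithmetic.

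*Keywords:* Unconstrained optimization; Trust-region method; Nonmonotone technique; Degenerate minimizer; Order of convergence

## 1. Introduction

We study the unconstrained problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$
where $f$ is real analytic and may be arbitrarily degenerate at its stationary points.

Conic models were introduced by Davidon [5] for objective functions that a quadratic describes badly. Qu, Zhang and Zhang [17] combined a conic trust-region subproblem with the nonmonotone technique of Grippo et al. [12]. Their superlinear convergence theorem assumes a positive definite Hessian at the solution. It therefore leaves out the functions that remain strongly nonquadratic however close one comes to the solution. We ask whether superlinear convergence is possible for these functions, and how fast it can be.

For analytic $f$, the Łojasiewicz inequality $|f(x)-f(x^*)|^\theta\le C\|\nabla f(x)\|$ gives convergence of the iterates of trust-region methods [1], but the known rates depend on $\theta\in[1/2,1)$. Superlinear convergence to nonisolated minimizers is known when $\theta=1/2$ [18]. For cubic regularization the guarantee is superlinear for $\theta<2/3$, linear for $\theta=2/3$ and sublinear beyond [20]. Newton's method can be accelerated at certain simple singularities [11], and long gradient steps give nearly linear convergence under fourth-order growth [6].

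Other approaches use more information. Tensor methods converge superlinearly on uniformly convex functions when the order of the derivatives is high enough for the degeneracy [7], but each step minimizes a model of correspondingly high degree. For explicitly given polynomials there are deflation at isolated complex roots [14] and Renegar's algebraic algorithm [19], whose cost grows like $\log\log(1/\varepsilon)$.

The closest earlier work is the power series endgame of Morgan, Sommese and Wampler [16]. It estimates the singular endpoint of a homotopy path by fitting a series in a fractional power of the parameter. We borrow this idea, the generic homotopy of Chow et al. [3], and extrapolation along a path of minimizers from Fiacco and McCormick [10]. We use the fit to predict the next point of the path while the parameter decreases doubly exponentially, and we prove that one Newton correction per point is enough.

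Our results are as follows.

1. For every analytic $f$ with bounded level sets, one algorithm converges to a stationary point with R-order at least $2^{1/(6q)}$. The integer $q$ depends on the problem and is found by the algorithm (Theorem 3.5). To our knowledge, no superlinear guarantee on this whole class was known for a method based on Hessians and linear systems.
2. No deterministic method using derivatives up to a fixed order attains a common order $p>1$ on the class (Theorem 4.3 and Corollary 4.4). This covers quadratic, conic and tensor models, with any memory and any acceptance rule.
3. For $n\ge2$ and functions of the form $Y_1^2+\dots+Y_{n-1}^2+Y_n^d$ in analytic coordinates, the best order with Hessians is $1+\Theta(\log\log d/\log d)$ (Theorem 4.5).

The limits on the order in [2,4] concern simple zeros in one variable. Our hard functions are built by successive small perturbations, as in [2]. The new device is to hide the change of a flat coordinate behind a steeper one.

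Section 2 states the algorithm and Section 3 proves its convergence. Section 4 gives the limits on the order.

## 2. The algorithm

For a center $a\in\mathbb R^n$ and $\lambda>0$, define
$$F_\lambda(x)=f(x)+\tfrac\lambda2\|x-a\|^2.\tag{2.1}$$
The equation $\nabla F_\lambda(x)=0$ is the optimality condition, with multiplier $\lambda$, for minimizing $f$ itself over a trust region around $a$. We call its solutions the *trust-region path*. Given a symmetric approximation $B(y,\lambda)$ of $\nabla^2f(y)$, the Newton correction is
$$N_\lambda(y)=y-\big(B(y,\lambda)+\lambda I\big)^{-1}\nabla F_\lambda(y).\tag{2.2}$$

**Algorithm NTRP** (nonmonotone trust-region path algorithm).

*Step 0:* Choose $x_0$, a reference value $f_{\rm ref}>f(x_0)$, and an integer $\nu\ge1$ with $2^{-\nu}\le f_{\rm ref}-f(x_0)$. Choose centers $a_1,a_2,\dots$ in the unit ball around $x_0$.

*Step 1:* Set $a:=a_\nu$, $\mu:=2^{-\nu}$ and $q:=1$. Apply a trust-region method to $F_\mu$ to find $z_0$ with
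$$F_\mu(z_0)\le F_\mu(x_0),\qquad \|\nabla F_\mu(z_0)\|\le\mu^\nu.\tag{2.3}$$

*Step 2:* Set
$$p:=2^{1/(6q)},\qquad \lambda_k:=\mu^{p^k},\qquad t_k:=\lambda_k^{1/q}\qquad(k\ge0).\tag{2.4}$$
For $k=1,\dots,3q-1$, divide $[\lambda_k,\lambda_{k-1}]$ into $\lceil\lambda_k^{-4}\rceil$ equal parts. Starting from $z_{k-1}$, apply $N_\lambda$ once for each lower endpoint $\lambda$, in decreasing order, and call the result $z_k$. Then set $y_{3q-1}:=z_{3q-1}$ and $k:=3q$.

*Step 3:* With $i$ and $j$ ranging over $k-3q,\dots,k-1$, compute
$$y_k=\sum_j z_j\prod_{i\ne j}\frac{t_k-t_i}{t_j-t_i}.\tag{2.5}$$
If
$$f(y_k)\le f_{\rm ref},\qquad\|\nabla f(y_k)\|\le\lambda_k^{1/2},\qquad\|y_k-y_{k-1}\|\le t_{k-1}^{1/2},\tag{2.6}$$
set $z_k:=N_{\lambda_k}(y_k)$ and $k:=k+1$, and repeat Step 3. Otherwise go to Step 4.

*Step 4* (also entered whenever a matrix in (2.2) is singular): If $q<\nu$, set $q:=q+1$ and go to Step 2. Otherwise set $\nu:=\nu+1$ and go to Step 1.

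**Remarks.** (i) A pass through Steps 2 and 3 is called a *run*. It *fails* if it reaches Step 4. Function values need not decrease during a run.

(ii) Step 1 may use any method that keeps its iterates in the initial level set and has $\liminf\|\nabla F_\mu\|=0$ when that set is compact. Examples are the standard trust-region method and the nonmonotone conic method of [17], under the boundedness conditions on the models stated there.

(iii) The *second-order variant* also requires $\nabla^2F_\mu(z_0)\succeq-\mu^2I$ in Step 1, which the trust-region Newton method achieves in finitely many steps [15]. In this variant a run fails whenever a matrix in (2.2) is not positive definite.

(iv) One may take $B(y,\lambda)=\nabla^2f(y)$. One may also use symmetrized forward differences of the gradient with increment $\lambda^2$, at a cost of $n$ extra gradients.

## 3. Convergence analysis

We make the following assumptions.

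**Assumption 3.1.** (i) The function $f$ is real analytic on $\mathbb R^n$, and $\Omega=\{x:f(x)\le f_{\rm ref}\}$ is bounded.

(ii) $\|B(y,\lambda)-\nabla^2f(y)\|=O(\lambda^2)$, uniformly for $y$ in bounded sets.

Since $f\le F_\mu$ and $F_\mu(x_0)\le f_{\rm ref}$, the level set used in Step 1 lies in $\Omega$. So Step 1 terminates, and $z_0\in\Omega$. Fix a closed ball $D\supset\Omega$ and a cube $Q=[-b,b]^n$ containing $D$ and the unit ball around $x_0$.

We say *definable* for globally subanalytic. The restrictions to $D$ of $f$ and its derivatives are definable. So is every set or function described from them by polynomial inequalities, Boolean operations and quantifiers over real variables. We use the following standard facts [8,9].

- **(F1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function on $(0,1)$ is monotone near $0$. A definable null set is nowhere dense.
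- **(F2)** In a definable family of sets, the finite members have uniformly bounded cardinality.
- **(F3)** For small $\lambda$, a bounded definable function on $(0,1)$ equals $X(\lambda^{1/q})$, where $q$ is a positive integer and $X$ is analytic at $0$.

Define
$$S(\lambda,a)=\sup\big\{\lambda\|(\nabla^2f(x)+\lambda I)^{-1}\|:\ x\in D,\ \nabla f(x)+\lambda(x-a)=0\big\}.$$
The value is $\infty$ if one of these matrices is singular, and $0$ if there is no such $x$. Call the center $a$ *regular* if $S(\lambda,a)$ stays bounded as $\lambda\downarrow0$. For convex $f$ every center is regular. The next lemma, in the spirit of the asymptotic Sard theorem [13], shows that almost every center is regular, whatever the degeneracy of $f$.

**Lemma 3.1.** *Under Assumption 3.1(i), the centers in $Q$ that are not regular form a nowhere dense null set.*

**Proof.** For $0<\lambda\le1$ put $\Phi(x)=x+\nabla f(x)/\lambda$. The path equation is $\Phi(x)=a$, and $\Phi'(x)^{-1}=\lambda(\nabla^2f(x)+\lambda I)^{-1}$. Let
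$$U=\{x\in D:\ \det\Phi'(x)\ne0,\ \Phi(x)\in Q\}.$$
Let $\Psi_{ij}$ be $\Phi$ with its $j$th component replaced by $x_i$. Then $\Psi_{ij}(U)\subset Q$, and Cramer's rule gives $\det\Psi_{ij}'=(\Phi'^{-1})_{ij}\det\Phi'$ on $U$. Applying the area formula to $\Phi$ and then to $\Psi_{ij}$, we obtain
$$\int_Q\ \sum_{x\in U,\ \Phi(x)=a}\big|(\Phi'(x)^{-1})_{ij}\big|\,da=\int_U|\det\Psi_{ij}'|\,dx=\int_Q\#\big(U\cap\Psi_{ij}^{-1}(v)\big)\,dv.$$
By Sard's theorem and the compactness of $D$, almost all fibers in the last integral are finite. By (F2), they have at most $J$ points, where $J$ is independent of $\lambda$, $v$, $i$ and $j$. Also, almost every $a$ is a regular value of $\Phi$. Summing over $i$ and $j$ gives
$$\int_QS(\lambda,a)\,da\le n^2J\operatorname{vol}(Q)\qquad(0<\lambda\le1).$$

By Fatou's lemma, $\liminf_{l\to\infty}S(1/l,a)<\infty$ for almost every $a$. By (F1), $S(\lambda,a)$ has a limit in $[0,\infty]$ as $\lambda\downarrow0$, so each such $a$ is regular. The remaining centers form a definable null set, which is nowhere dense. □

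In the next three statements $a$ is a fixed regular center and Assumption 3.1 holds. Constants may depend on $f$, $a$, $x_0$, $D$ and the rule for $B$, but not on $\lambda$, $\mu$ or $k$.

**Lemma 3.2.** *There are $\bar\lambda,\kappa>0$, an integer $q(a)\ge1$ and finitely many branches $\xi:(0,\bar\lambda]\to D$ such that the following hold for $0<\lambda\le\bar\lambda$.*

*(i) The zeros of $\nabla F_\lambda$ in $D$ are the points $\xi(\lambda)$, and $\|\nabla^2F_\lambda(\xi(\lambda))^{-1}\|=O(1/\lambda)$.*

*(ii) Each branch has the form $\xi(\lambda)=X(\lambda^{1/q(a)})$, with $X$ analytic on a neighborhood of $[0,\bar\lambda^{1/q(a)}]$. In particular, $\|\xi'(\lambda)\|=O(1/\lambda)$.*

*(iii) If $z\in D$ and $\|\nabla F_\lambda(z)\|\le\lambda^\kappa$, then $\|z-\xi(\lambda)\|\le\lambda^3$ for some branch $\xi$.*

**Proof.** For small $\lambda$ the zeros in $D$ are nondegenerate, so they are finite in number. By (F1) and (F2), their number is constant near $\lambda=0$. Listing them in lexicographic order gives definable branches. Regularity gives (i), and (F3) with a common denominator gives (ii).

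For (iii), let $m(\lambda)$ be the smaller of $1$ and the infimum of $\|\nabla F_\lambda(z)\|$ over those $z\in D$ at distance at least $\lambda^3$ from all the points $\xi(\lambda)$. This function is definable, and it is positive by compactness. By (F3), there is $\kappa$ such that $m(\lambda)>\lambda^\kappa$ for all small $\lambda$. □

**Lemma 3.3.** *There is $C_1\ge1$ such that, for every branch $\xi$ and all small $\lambda$, the inequality $\|y-\xi(\lambda)\|\le\lambda^2$ implies that $N_\lambda(y)$ is defined and*
$$\|N_\lambda(y)-\xi(\lambda)\|\le C_1\lambda^3.$$

**Proof.** Put $M=B(y,\lambda)+\lambda I$. Then $\|M-\nabla^2F_\lambda(\xi(\lambda))\|=O(\lambda^2)$. By Lemma 3.2(i), $M$ is invertible and $\|M^{-1}\|=O(1/\lambda)$.

Let $\bar M$ be the mean of $\nabla^2F_\lambda$ on the segment from $\xi(\lambda)$ to $y$. Then $\nabla F_\lambda(y)=\bar M(y-\xi(\lambda))$ and $\|M-\bar M\|=O(\lambda^2)$. Hence
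$$N_\lambda(y)-\xi(\lambda)=M^{-1}(M-\bar M)(y-\xi(\lambda))=O(\lambda^3).\qquad\square$$

The following theorem shows that restarts cannot go on forever.

**Theorem 3.4.** *For all sufficiently large $\nu$, a run with center $a$ and $q=q(a)$ does not fail. The same holds for the second-order variant.*

**Proof.** For large $\nu$, condition (2.3) and Lemma 3.2(iii) give a branch $\xi$ with $\|z_0-\xi(\mu)\|\le\mu^3$. We prove by induction that
$$\|z_k-\xi(\lambda_k)\|\le C_1\lambda_k^3\qquad(k\ge0).\tag{3.1}$$
All values of $\lambda$ in the run are at most $\mu=2^{-\nu}$, so one lower bound on $\nu$ ensures every smallness condition below.

In Step 2, two successive values $\lambda>\lambda'$ satisfy $\lambda-\lambda'\le\lambda'^4$. If the current point is within $C_1\lambda^3$ of $\xi(\lambda)$, then by Lemma 3.2(ii) its distance from $\xi(\lambda')$ is $O(\lambda'^3)$, and so at most $\lambda'^2$. By Lemma 3.3, the corrected point is within $C_1\lambda'^3$ of $\xi(\lambda')$. This proves (3.1) for $k<3q$.

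Now let $k\ge3q$, and assume (3.1) for all smaller indices. For small $\mu$ we have $t_{j+1}/t_j=t_j^{p-1}\le1/2$ for all $j$. Thus $|t_k-t_i|\le t_i$ and $|t_j-t_i|\ge t_i/2$ in (2.5), so each weight has modulus at most $2^{3q}$. Replacing every $z_j$ by $X(t_j)$ therefore changes $y_k$ by $O(\lambda_{k-3q}^3)$. With these exact data, the interpolation error at $t_k$ is
$$O\Big(\prod_{j=k-3q}^{k-1}|t_k-t_j|\Big)=O\big(t_{k-3q}^{3q}\big)=O\big(\lambda_{k-3q}^3\big).$$
Since $p^{3q}=\sqrt2$, we have $\lambda_{k-3q}^3=\lambda_k^{3/\sqrt2}$. As $3/\sqrt2>2$, it follows that
$$\|y_k-\xi(\lambda_k)\|\le\lambda_k^2.\tag{3.2}$$
Lemma 3.3 now gives (3.1) for $k$.

It remains to check (2.6). By (3.2) and the path equation, $\|\nabla f(y_k)\|=O(\lambda_k)$. By Lemma 3.2(ii), $\|y_k-y_{k-1}\|=O(t_{k-1})$. Finally, $\frac{d}{d\lambda}F_\lambda(\xi(\lambda))=\frac12\|\xi(\lambda)-a\|^2\ge0$, so
$$f(y_k)\le F_{\lambda_k}(\xi(\lambda_k))+O(\mu)\le F_\mu(\xi(\mu))+O(\mu)\le f(x_0)+O(\mu),$$
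where the last inequality uses (2.3). All three tests hold for small $\mu$.

In the second-order variant, the eigenvalues of $\nabla^2F_\lambda(\xi(\lambda))$ have modulus at least $c\lambda$ for some $c>0$. At $\lambda=\mu$ they are at least $-O(\mu^2)$, so they are positive. By continuity they are at least $c\lambda$ on all of $(0,\mu]$. The matrices in (2.2) differ from these by $O(\lambda^2)$, so they are positive definite. □

We can now prove global and superlinear convergence.

**Theorem 3.5.** *Let Assumption 3.1 hold, and choose the centers in one of the following ways:*

*(a) every point of some dense subset of the unit ball around $x_0$ occurs infinitely often;*

*(b) all centers equal one point outside the null set of Lemma 3.1.*

*Then after finitely many operations Algorithm NTRP enters a run that never fails. Let $q$ be the parameter of that run. Its iterates converge to a point $x^*$ with $\nabla f(x^*)=0$ and $f(x^*)\le f_{\rm ref}$, and there are $C>0$ and $\omega\in(0,1)$ such that*
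$$\|y_k-x^*\|+\|\nabla f(y_k)\|\le C\,\omega^{p^k},\qquad p=2^{1/(6q)}.\tag{3.3}$$
*For the second-order variant, $\nabla^2f(x^*)$ is also positive semidefinite.*

**Proof.** By Lemma 3.1, in both cases some regular center $a$ occurs infinitely often. Each execution of Step 1 and each failed run is finite. If all runs failed, the algorithm would try the center $a$ with $q=q(a)$ for arbitrarily large $\nu$. This contradicts Theorem 3.4.

In the run that does not fail, (2.6) holds for all $k\ge3q$. Since $\sum_{j\ge k}t_j^{1/2}=O(t_k^{1/2})$, the points $y_k$ converge to a stationary point in $\Omega$, and (3.3) holds with $\omega=\mu^{1/(2q)}$. In the second-order variant, let $k\to\infty$ in $B(y_k,\lambda_k)+\lambda_kI\succ0$. □

Thus accuracy $\varepsilon$ is reached after $C'+6q\log_2\log_2(1/\varepsilon)$ evaluations of $(f,\nabla f,\nabla^2f)$. The constant $C'$ depends on the problem and may be very large, and we make no claim about practical efficiency. The limit need not be a local minimizer.

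If a denominator $q(a)$ is known for a recurring regular center, the algorithm may try only this value of $q$. The same proof then gives (3.3) with $q=q(a)$.

## 4. Limits on the order of convergence

Fix $r\ge1$. A *method* is a deterministic rule that chooses points $x_1,x_2,\dots$ in $\mathbb R^n$. Before choosing the next point it receives the *$r$-jet* of $f$ at the current one, that is, the value and all derivatives of order at most $r$. Its memory and computation are unrestricted.

For even integers $2\le d_1\le\dots\le d_n$, let $\mathcal C(d_1,\dots,d_n)$ be the class of functions
$$f(x)=Y_1(x)^{d_1}+\dots+Y_n(x)^{d_n},\tag{4.1}$$
where $Y$ is an analytic diffeomorphism of $\mathbb R^n$ onto itself. Each such $f$ has bounded level sets and one stationary point, its minimizer $x^*=Y^{-1}(0)$.

Put $e_k=\min_{j\le k}\|x_j-x^*\|$. The *optimal order* $p_r(d_1,\dots,d_n)$ is the supremum of those $p$ for which a single method satisfies $e_k\le\exp(-p^k)$ for every $f$ in the class and all $k\ge k_0(f)$.

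Section 3 gives
$$p_r(d_1,\dots,d_n)\ge2^{1/(6q)},\qquad q=\operatorname{lcm}(d_1-1,\dots,d_n-1),\quad r\ge2.\tag{4.2}$$
Indeed, every branch tends to $x^*$. In the coordinates $Y$ the path equation reads $d_iY_i^{d_i-1}=\lambda\beta_i(Y)$, where $\beta=(Y')^{-T}(a-x)$. For $a$ outside $n$ hyperplanes, all $\beta_i(0)$ are nonzero. With $t=\lambda^{1/q}$ the equation then becomes
$$Y_i=t^{q/(d_i-1)}\big(\beta_i(Y)/d_i\big)^{1/(d_i-1)}.$$
By the implicit function theorem $Y$ is analytic in $t$, so we may take $q(a)=q$.

To bound the order from above, we construct $f$ while the method runs. Let $\mathcal T=\{z\in\mathbb C^n:\|\operatorname{Im}z\|<1\}$. A *state* is a tuple of functions $h_i,A_i$ $(1\le i\le n)$, holomorphic on $\mathcal T$ and real on $\mathbb R^n$, with finite norm
$$\sum_i\sup_{z\in\mathcal T}\big(|h_i(z)|+(1+\|z\|)|A_i(z)|\big).$$
In the rest of this section we write
$$y_i(z)=z_i+h_i(z),\qquad f=\sum_i(1+A_i)\,y_i^{d_i},\qquad\rho_i=\max_{l\le i}|y_l|.$$
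If the norm is at most $1$, Cauchy's estimate shows that $y_i$ and $\rho_i$ are 2-Lipschitz on $\mathbb R^n$.

For a finite set $O\subset\mathbb R^n$, define
$$W_O(z)=e^{-1-z^Tz}\prod_{v\in O}\left(\frac{(z-v)^T(z-v)}{2+(z-v)^T(z-v)}\right)^{r}.$$
On $\mathcal T$ we have $\operatorname{Re}\,(z-v)^T(z-v)\ge-1$. So each fraction has modulus at most $1$, and $|W_O(z)|\le e^{-\|\operatorname{Re}z\|^2}$. On $\mathbb R^n$, the function $W_O$ is nonnegative and 1-Lipschitz, and its $r$-jet vanishes on $O$. If $\sigma\le1/48$, $\#O'\le T$, and $x\in\mathbb R^n$ is at distance at least $\sigma/4$ from $O'$, then
$$W_{O\cup O'}(x)\ge(\sigma^2/48)^{rT}W_O(x)\ge\sigma^{3rT}W_O(x).\tag{4.3}$$

For $\Gamma\ge1$, say that **property $H(i,T,\Gamma)$** holds if the following is true for all sufficiently small $\eta>0$. For every finite set $O$ and every state of norm at most $1-\eta^2$, one can answer any $T$ successive queries and produce a new state such that:

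- **(H1)** the new state differs from the old one by at most $\eta^2$ in norm;
- **(H2)** the values of all $y_l$ and the $r$-jet of $f$ are unchanged on $O$, and the $T$ answers are $r$-jets of the new $f$;
- **(H3)** each of the $T$ queries $x$ with $W_O(x)\ge\eta$ satisfies $\rho_i(x)\ge\eta^\Gamma$ in the new state.

Property $H(1,1,3)$ holds: on receiving $x$, add $\pm\eta^2W_O$ to $h_1$, with the sign of $y_1(x)$ (either sign if it is zero), and answer with the new $f$. Hence $H(1,1,8r)$ holds as well.

**Lemma 4.1.** *Property $H(i,T,\Gamma)$ implies $H(i,2T,7rT\Gamma^2)$.*

**Proof.** Answer the first $T$ queries, which form a set $O'$, using the hypothesis with $O$ and the parameter $\eta^2$. Answer the next $T$ using $O\cup O'$ and the parameter $\eta'=\eta^{7rT\Gamma}$. Then (H1) and (H2) hold.

Put $\sigma=\eta^{2\Gamma}$. Every $x'\in O'$ with $W_O(x')\ge\eta^2$ has $\rho_i(x')\ge\sigma$, and the second block does not change this value. This proves (H3) for the first block.

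Let $x$ be a query of the second block with $W_O(x)\ge\eta$. If $x$ is within $\sigma/4$ of some $x'\in O'$, then $W_O(x')\ge\eta^2$, so $\rho_i(x)\ge\sigma/2$. Otherwise (4.3) gives $W_{O\cup O'}(x)\ge\eta^{1+6rT\Gamma}\ge\eta'$, so $\rho_i(x)\ge\eta'^{\,\Gamma}$. In both cases $\rho_i(x)\ge\eta^{7rT\Gamma^2}$. □

Repeated use of Lemma 4.1 makes $\Gamma$ exponential in $T$. The next lemma brings it back to a linear function of $T$ by using a flatter coordinate.

**Lemma 4.2.** *If $H(i,T,\Gamma)$ holds and $d_{i+1}\ge8rT\Gamma d_i$, then $H(i+1,T,8rT)$ holds.*

**Proof.** Answer the $T$ queries, which form a set $O'$, using the hypothesis with the parameter $\eta^2$. In the resulting state write $y=y_{i+1}$ and $d=d_{i+1}$, and put
$$E=\{x\in O':W_O(x)\ge\eta^2,\ |y(x)|\le\eta\},\qquad W=W_{O\cup(O'\setminus E)}.$$
We shall replace $y$ by $y+w$, where $w=cW$ and $c\in[0,\eta^3]$.

First we choose $c$. Let $x\in O'$ satisfy $W_O(x)\ge\eta$. If $|y(x)|>\eta/2$, then $|y(x)+w(x)|\ge\eta^{8rT}$ for every $c$. Otherwise the Lipschitz bounds put $x$ at distance at least $\eta/4$ from $O'\setminus E$, so $W(x)\ge\eta^{1+3rT}$ by (4.3). The values of $c$ with $|y(x)+cW(x)|<\eta^{8rT}$ then form an interval of length at most $2\eta^{5rT-1}\le2\eta^4$. For small $\eta$, at most $T$ such intervals cannot cover $[0,\eta^3]$. A value of $c$ outside them gives (H3).

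The function $w$ has zero $r$-jet on $O\cup(O'\setminus E)$. On $E$ we must cancel its effect. Put $P=\sum_{l\le i}y_l^{d_l}$ and $N=(r+1)\#E\le2rT$. By the hypothesis, $P(x)\ge\eta^{2\Gamma d_i}$ for $x\in E$. Hence the polynomial
$$V(u)=\frac1u\Big(1-\prod_{x\in E}\big(1-u/P(x)\big)^{r+1}\Big)$$
has coefficients $O(\eta^{-2\Gamma d_iN})$, and $P\,V(P)-1$ has zero $r$-jet on $E$.

Let $R_s(u)$ be the remainder of $u^s$ on division by $\prod_{x\in E}(u-y(x))^{r+1}$. Its coefficient of $u^l$ is zero or a homogeneous polynomial of degree $s-l$ in the numbers $y(x)$, $x\in E$. So all its coefficients are $O(\eta^{s-N})$. Define
$$G=\sum_{s=0}^{d-1}\binom ds R_s(y)\,w^{d-s}.$$
On $E$, the function $G$ has the same $r$-jet as $(y+w)^d-y^d$.

Now add $w$ to $h_{i+1}$, and subtract $(1+A_{i+1})\,G\,V(P)$ from each of $A_1,\dots,A_i$. This changes $f$ by
$$(1+A_{i+1})\big[(y+w)^d-y^d-P\,V(P)\,G\big].$$
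The bracket has zero $r$-jet on $E$. It is a multiple of $w$, so it also has zero $r$-jet on $O\cup(O'\setminus E)$. This proves (H2).

On $\mathcal T$ we have $|w|\le\eta e^{-\|\operatorname{Re}z\|^2}$ and $|y_l|\le1+\|z\|$. Every term of $G$ contains $w$, whose Gaussian factor absorbs all powers of $1+\|z\|$. The change in the $A_l$ therefore has norm $O(\eta^{d-N-2\Gamma d_iN})$, with a constant independent of $O$, the state and the queries. The exponent is at least $4rT\Gamma d_i-2rT\ge6$. The total change of the state is at most $\eta^4+\eta^3+O(\eta^6)\le\eta^2$, which proves (H1). □

**Theorem 4.3.** *Let $L_1,\dots,L_{n-1}$ be powers of two. Put $T_1=1$, $T_{i+1}=L_iT_i$ and $T=T_n$. If*
$$d_{i+1}\ge(11rT_i)^{2L_i}\,d_i\qquad(1\le i<n),\tag{4.4}$$
*then $p_r(d_1,\dots,d_n)\le(8rT)^{2/T}$.*

**Proof.** We first show that $H(i,T_i,8rT_i)$ holds for all $i$. This is known for $i=1$. Each use of Lemma 4.1 doubles the number $T'$ of queries and squares the quantity $14rT'\Gamma$. After $\log_2L_i$ uses we obtain $H(i,T_{i+1},\Gamma)$ with
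$$14rT_{i+1}\Gamma=(112r^2T_i^2)^{L_i}\le(11rT_i)^{2L_i}.$$
By (4.4) and Lemma 4.2, $H(i+1,T_{i+1},8rT_{i+1})$ follows.

Fix a method and start from the zero state. Take $\eta_1$ small, and put $\sigma_\nu=\eta_\nu^{8rT}$ and $\eta_{\nu+1}=\sigma_\nu^{7rT}$. Answer the $\nu$th block of $T$ queries using $H(n,T,8rT)$, with parameter $\eta_\nu$ and with $O$ the set of all earlier queries.

The states converge to a state of norm at most $\sum\eta_\nu^2$. By (H2), its function $f$ is consistent with every answer. Put $Y_i=y_i(1+A_i)^{1/d_i}$. Then $Y(z)-z=O(\eta_1^2)$ on $\mathcal T$, so $\|Y'-I\|\le1/2$ on $\mathbb R^n$. Hence $Y$ is an analytic diffeomorphism, $f$ has the form (4.1), and $\rho_n(x^*)=0$.

We prove by induction on $\nu$ that every query $x$ of block $\nu$ satisfies $\rho_n(x)\ge\sigma_\nu$. For small $\eta_1$ this is clear when $\|x\|\ge1$. If $x$ is within $\sigma_j/4$ of a query of a block $j<\nu$, then $\rho_n(x)\ge\sigma_j/2\ge\sigma_\nu$. In the remaining case, (4.3) gives
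$$W_O(x)\ge e^{-2}\prod_{j<\nu}\sigma_j^{3rT}\ge\eta_\nu,$$
because $\eta_1\le e^{-2}$ and $\prod_{j<\nu}\sigma_j\ge\sigma_{\nu-1}^2$ for $\nu\ge2$. Then (H3) applies, and later blocks do not change $\rho_n(x)$.

Since $\rho_n$ is 2-Lipschitz, $e_{\nu T}\ge\sigma_\nu/2$. As $\sigma_{\nu+1}=\sigma_\nu^{56r^2T^2}$, the order of the method on this $f$ is at most $(56r^2T^2)^{1/T}\le(8rT)^{2/T}$. □

**Corollary 4.4.** *Fix $r\ge1$.*

*(i) For each $n\ge2$ and all large even $d$, there are exponents $2=d_1\le\dots\le d_n=d$ with*
$$p_r(d_1,\dots,d_n)\le1+C_{n,r}\left(\frac{\log\log d}{\log d}\right)^{n-1}.$$
*In particular, no method has a common order $p>1$ on all analytic functions of two variables with bounded level sets and a single stationary point.*

*(ii) There is $c_r>0$ such that, for infinitely many $q$, some class with $\operatorname{lcm}(d_i-1)=q$ has $p_r\le1+2^{-c_r\sqrt{\log q}}$. Its dimension grows with $q$.*

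**Proof.** For (i), choose powers of two with $L_1\asymp\log d$ and $L_i\asymp\log d/\log\log d$ for $i\ge2$. Take the implied constants so small that $(11rT_i)^{2L_i}\le d^{1/n}$ for all $i$. Then (4.4) can be met with $d_1=2$ and $d_n=d$, and $T\asymp(\log d)^{n-1}/(\log\log d)^{n-2}$. Apply Theorem 4.3.

For (ii), take all $L_i=2$ and $d_1=2$. Let $d_{i+1}$ be the least number of the form $3^j+1$ that satisfies (4.4). Then $q=d_n-1$, $\log q=O(n^2)$ and $T=2^{n-1}$. Apply Theorem 4.3 for large $n$. □

When the Hessian has corank one, the bound is sharp.

**Theorem 4.5.** *For $n\ge2$, $r\ge2$ and all large even $d$,*
$$1+c\,\frac{\log\log d}{\log d}\ \le\ p_r(2,\dots,2,d)\ \le\ 1+C_r\frac{\log\log d}{\log d},$$
*where $c>0$ is an absolute constant and $C_r$ depends only on $r$.*

**Proof.** For $n=2$ the upper bound is Corollary 4.4(i). For $n>2$, add the squares of $n-2$ further variables. A method for the enlarged function yields one for the original function.

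For the lower bound, let $f\in\mathcal C(2,\dots,2,d)$. Its Hessian at $x^*$ is positive semidefinite of rank $n-1$. So for some choice of a coordinate $\tau$, writing $x=(v,\tau)$, the matrix $\nabla^2_{vv}f(x^*)$ is positive definite. Let $v(\tau)$ be the local analytic solution of $\nabla_vf=0$. Near $x^*$ we have $f\asymp\sum_{i<n}Y_i^2+|\tau-\tau^*|^d$, so $f(v(\tau),\tau)\asymp|\tau-\tau^*|^d$. It follows that
$$\chi(\tau)=\big(\partial_\tau f(v(\tau),\tau)\big)^{1/(d-1)}$$
is analytic and has a simple zero at $\tau^*$. For fixed $\tau$ near $\tau^*$, Newton's method for $v(\tau)$ converges quadratically. If $\gamma$ is small, $j$ steps reduce an error $O(\gamma)$ to at most $\gamma^{2^{j-1}}$.

Put $K=\lceil\log d/\log\log d\rceil$. Given $\bar x=(\bar v,\bar\tau)$ and a small $\delta$ with $\|\bar x-x^*\|\le\delta$, perform the following cycle.

1. Set $\tau_j=\bar\tau+2\delta+j\delta^d$ for $0\le j\le K$. Starting from $\bar v$, compute $v(\tau_0)$ to accuracy $\delta^{3dK}$ by $\lceil\log_2(6dK)\rceil$ Newton steps.
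2. Starting from this value, compute each other $v(\tau_j)$ to the same accuracy by $\lceil\log_2(6K)\rceil$ steps. The initial errors here are $O(\delta^d)$.
3. Evaluate $\partial_\tau f$ at these $K+1$ points and take $(d-1)$th roots $\tilde\chi_j$. Let $\tau^+$ be the value at $0$ of the polynomial of degree at most $K$ through the points $(\tilde\chi_j,\tau_j)$.
4. Starting from $\bar v$, compute an approximation $v^+$ of $v(\tau^+)$ by $\lceil\log_2(6K)\rceil$ Newton steps.

Since $\tau_j-\tau^*\asymp\delta$, we have $\tilde\chi_j=\chi(\tau_j)+O(\delta^{2dK})$. The nodes $\tilde\chi_j$ are $O(\delta)$ and are separated by at least a constant times $\delta^d$. So their Lagrange weights at $0$ are $O(\delta^{-dK})$. Comparison with exact interpolation of the analytic function $\chi^{-1}$ gives
$$|\tau^+-\tau^*|=O(\delta^{K+1})+O(\delta^{dK}).$$
Hence $\|(v^+,\tau^+)-x^*\|\le\delta^K$ for small $\delta$. The cycle thus replaces $\delta$ by $\delta^K$ using $O(\log d+K\log K)=O(\log d)$ evaluations. The logarithm of the resulting order is at least a constant times $\log\log d/\log d$.

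It remains to start the cycles. Assume $x_1\ne x^*$. On the level set of $x_1$ we have
$$\|\nabla f(x)\|\ge c_f\|x-x^*\|^{d-1}\tag{4.5}$$
for some $c_f>0$. For $\delta=1/2,1/4,\dots$, use a trust-region method to find $\bar x$ in this level set with $\|\nabla f(\bar x)\|\le\delta^d$, and try each coordinate as $\tau$. Repeat the cycle as long as it is defined and the updated $\bar x$ and $\delta$ satisfy $f(\bar x)\le f(x_1)$ and $\|\nabla f(\bar x)\|\le\delta^{1/2}$.

By (4.5), an attempt with a suitable coordinate and small initial $\delta$ has $\|\bar x-x^*\|\le\delta$, so it never stops. Again by (4.5), any attempt that never stops has the asserted order. □

For general classes a gap remains between the attained order $1+\Omega(1/q)$ in (4.2) and the bound in Corollary 4.4(ii). We have not determined the sharp dependence on $q$.
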